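# Short Proofs for Network Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yan and Ma studied a model in which a scalar response depends on a functional predictor and on the responses of network neighbors. Their main results are an $L^2$ rate for the slope estimator and an $n^{1/4}$ limit theorem for the network coefficient. We give short, self-contained proofs of both. Under independent errors, fourth moments, and polynomial decay of the eigenvalues and slope coefficients, the slope rate at the true network coefficient follows from one projection inequality and one variance bound. No eigenvalue spacing or eigenfunction expansion is used. Suppose also that the network has bounded degrees, its autoregression matrix is uniformly invertible on the search interval, and the number of components grows slowly. An orthogonality argument then shows that the network coefficient is estimated at rate $n^{-1/2}$. This yields the $n^{1/4}$ theorem, whose limit is a point mass. Under mild further conditions on the errors, we obtain a nondegenerate normal limit at the $n^{1/2}$ scale.

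*Key words and phrases:* Functional linear regression, Functional principal components, Network autoregression, Quadratic forms, Root-$n$ consistency.

## 1. Introduction

Functional linear regression explains a scalar $Y_i$ by the integral of a random curve $Z_i$ against an unknown slope $\beta$. When the subjects are the nodes of a network with weights $w_{ij}$, Yan and Ma (2024), henceforth YM, use the model

$$
Y_i=\int_0^1 Z_i(t)\beta(t)\,dt+\rho_0\sum_{j=1}^n w_{ij}Y_j+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$

They estimate $\beta$ by regression on $K$ empirical principal components and $\rho_0$ by composite least squares. Their Theorem 1 gives the rate for the slope, and their Theorem 2 is a limit theorem for $n^{1/4}(\widehat\rho-\rho_0)$. They ask whether the parametric rate is attainable.

Without a network, the slope rate is due to Hall and Horowitz (2007). Their proof expands each estimated eigenfunction and needs well-spaced eigenvalues. Imaizumi and Kato (2018) build on that technique, and the treatment of discretely observed curves by Yan and Yao (2026) also assumes spacing. Closest to our argument is Wahl (2018), who studies principal component regression through projections and a second, lower cut-off. His $L^2$ bound retains a distance between spectral projectors, and his rates, like those of Hucker and Wahl (2022), concern prediction with sub-Gaussian designs. Blanchard and Mücke (2018) avoid spacing for spectral filters, using source conditions, bounded designs and operator concentration.

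For the network coefficient, Huang et al. (2019) proved root-$n$ normality of the least squares estimator without a functional predictor. Ahmed et al. (2021) studied quasi-likelihood estimation with one. The limit theorem of YM passes through a linear expansion of every estimated slope coefficient, and they attribute their slower rate to these terms.

Our proofs simplify this theory in three ways.

1. We apply the empirical projection to the population eigenfunctions. The truncation bias then takes a few lines and involves only the operator norm of the covariance error.
2. Residuals are orthogonal to fitted values, so every matrix in the score for $\rho_0$ can be given trace zero. Consistency of the slope estimator is then enough, and no coefficient has to be expanded.
3. One elementary variance bound supplies all the stochastic estimates needed for the two theorems of YM.

Several ingredients are borrowed. Inequality (S.2) is the one-vector case of Davis and Kahan (1970), used without a gap as in Allen-Zhu and Li (2016). Comparison with a ridge inverse is standard in learning theory (Caponnetto and De Vito, 2007). Identity (S.6) is the projection property behind the pseudo-likelihood of Besag (1975). Trace-zero quadratic moments are familiar in spatial econometrics (Lee, 2007). The additional normal limit uses the martingale method of Kelejian and Prucha (2001).

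Section 2 defines the estimators, Section 3 states the results and relates them to those of YM, and Section 4 concludes. All proofs follow in the Supplementary Materials.

## 2. Model and Estimation

### 2.1 Model and eigenbasis representation

Let the $Z_i$ be copies of a centered random element $Z$ of $L^2[0,1]$. Its covariance operator $G$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a complete orthonormal system of eigenfunctions $\phi_k$. Write $\xi_{ik}=\langle Z_i,\phi_k\rangle$ and $b_k=\langle\beta,\phi_k\rangle$.

The deterministic matrix $W=(w_{ij})$ has nonnegative entries, zero diagonal and row sums at most one. The coefficient $\rho_0\in(-1,1)$ is fixed. Both $W$ and $\beta$ may vary with $n$, so the truncated model (2.4) of YM is included.

Define $\mathcal Z v=(\langle Z_i,v\rangle)_{i\le n}$ and $S(\rho)=I-\rho W$. Put

$$
f=\mathcal Z\beta,\qquad y=f+\varepsilon,\qquad H=WS(\rho_0)^{-1},\qquad h=n^{-1}\operatorname{tr}H,\qquad \delta=\rho-\rho_0 .
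$$

Then (1.1) gives

$$
S(\rho)Y=(I-\delta H)y. \tag{2.1}
$$

For an $n\times n$ matrix $F$, let $F^\circ=F-n^{-1}(\operatorname{tr}F)I$. We write $\|F\|$ for the operator norm and $\|F\|_{\mathrm F}$ for the Frobenius or Hilbert–Schmidt norm.

### 2.2 Estimation procedure

Let $(\widehat\lambda_k,\widehat\phi_k)$ be the ordered eigenpairs of $\widehat G=n^{-1}\mathcal Z^*\mathcal Z$, and let $\widehat P$ project onto the first $K$ eigenfunctions. Set

$$
\widehat G_K^{-1}=\sum_{k\le K}\widehat\lambda_k^{-1}\widehat\phi_k\otimes\widehat\phi_k,\qquad
\mathcal R=n^{-1}\widehat G_K^{-1}\mathcal Z^*,\qquad \Pi=\mathcal Z\mathcal R .
$$

Thus $\mathcal R\mathcal Z=\widehat P$, and $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto the span of the estimated score vectors. As functions of $\rho$, define

$$
M=S^\top S,\qquad D=(\operatorname{diag}M)^{-1},\qquad L=DS^\top,\qquad N=L^\top L,\qquad B=DM .
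$$

A subscript $0$ on these matrices means evaluation at $\rho_0$, and a dot means differentiation in $\rho$. The estimators (2.11) and (2.12) of YM are

$$
\widehat\beta_\rho=\mathcal R S(\rho)Y,\qquad
\widehat\rho\in\arg\min_{\rho\in\Theta}Q(\rho),\qquad
Q(\rho)=n^{-1}\|L(\rho)(I-\Pi)S(\rho)Y\|^2 .
$$

YM leave the search range unspecified. We take $\Theta\subset(-1,1)$ to be a fixed closed interval with $\rho_0$ in its interior.

## 3. Theoretical Properties

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We use three conditions.

**(A1)** The pairs $(Z_i,\varepsilon_i)$ are independent, with $E\varepsilon_i=0$, $E(\varepsilon_iZ_i)=0$, $E\varepsilon_i^2=\sigma^2>0$, $E\varepsilon_i^4\le C$ and $E\xi_{ik}^4\le C\lambda_k^2$.

**(A2)** For some $\alpha>1$ and $\tau\ge(\alpha+1)/2$, we have $ck^{-\alpha}\le\lambda_k\le Ck^{-\alpha}$ and $|b_k|\le Ck^{-\tau}$.

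**(A3)** We have $\|W\|\le C$, $\min_i\sum_jw_{ij}^2\ge c$ and $\sup_{\rho\in\Theta}\|S(\rho)^{-1}\|\le C$.

Condition (A1) makes explicit the independent noise in the model of YM and retains part of their moment condition (C1). Condition (A2) weakens their (C2) and (C3), which also require spacing and $\tau>\alpha/2+1$. Condition (A3) follows from the bounds on $WW^\top$ and $M(\rho)$ in their (C8), imposed on $\Theta$. It holds for every row-normalized undirected graph with bounded degrees and no isolated node.

**Remark 1.** Two other parts of (C8) cannot hold, and we use neither. Let $A=(\xi_{ik})_{i\le n,k\le K}$. The smallest eigenvalue of $A^\top A/n$ has mean at most $\lambda_K$, so it is not bounded below when $K\to\infty$. Also, if $W\mathbf 1=\mathbf 1$, then $\mathbf 1^\top M(\rho)\mathbf 1=n(1-\rho)^2$ is decreasing, so $\dot M$ is not positive definite.

**Theorem 1.** *Suppose that (A1) and (A2) hold and that $K^\alpha=o(n^{1/2})$. Then*

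$$
\sup_{|\rho|\le1}\big\|\widehat\beta_\rho-\{1-(\rho-\rho_0)h\}\beta\big\|^2=O_p\big(K^{\alpha+1}/n+K^{1-2\tau}\big).
$$

*In particular, if $K\asymp n^{1/(\alpha+2\tau)}$, then for every $\rho_0\in(-1,1)$,*

$$
\|\widehat\beta_{\rho_0}-\beta\|^2=O_p\big(n^{-(2\tau-1)/(\alpha+2\tau)}\big).
$$

The second display is Theorem 1 of YM, where "an arbitrary $\rho$" is the coefficient of the model. The first display also covers trial values $\rho\ne\rho_0$, and it shows that the target must then change. For a network of disjoint pairs, $h=\rho_0/(1-\rho_0^2)$, so $\widehat\beta_\rho$ is inconsistent for $\beta\neq0$ when $\rho\ne\rho_0\ne0$.

For the network coefficient, let $\nu^2=Ef_1^2$ and define

$$
T=\tfrac12(N_0H+H^\top N_0-\dot N_0),\qquad V=(N_0H^\circ)^\circ,\qquad U_n=\varepsilon^\top T\varepsilon+\varepsilon^\top Vf,
$$

$$
\kappa_n=n^{-1}\big\{\sigma^2\|\dot B_0S_0^{-1}\|_{\mathrm F}^2+\nu^2\|L_0H^\circ\|_{\mathrm F}^2\big\},\qquad s_n^2=\operatorname{var}(U_n)/(n\kappa_n^2).
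$$

**Theorem 2.** *Suppose that (A1)–(A3) hold, $K\to\infty$ and $K^\alpha=o(n^{1/2})$.*

*(i) We have $\kappa_n\ge c$, $s_n\le C$ and*

$$
\widehat\rho-\rho_0=\frac{U_n}{n\kappa_n}+o_p(n^{-1/2})=O_p(n^{-1/2}).
$$

*(ii) If the $\varepsilon_i^4$ are uniformly integrable and $s_n\ge c$, then*

$$
n^{1/2}(\widehat\rho-\rho_0)/s_n\xrightarrow{\ d\ }\mathcal N(0,1).
$$

*The bound $s_n\ge c$ holds whenever $E(\varepsilon_i^3Z_i)=0$ and $\operatorname{var}(\varepsilon_i^2)\ge c$ for all $i$.*

Uniform integrability is automatic for errors with one fixed distribution. The choice $K\asymp n^{1/(\alpha+2\tau)}$ is allowed in both theorems. Together they show that, under (A1)–(A3), the feasible estimator $\widehat\beta_{\widehat\rho}$ also attains the slope rate.

Theorem 2 of YM compares $n^{1/4}(\widehat\rho-\rho_0)$, given $A$, with $\mathcal N(0,\Sigma)$. The variance $\Sigma$ depends on $n$ and is recalled in Section S4. It contains a factor $c_*^{-2}$, where $c_*$ is defined in their supplement. We have not seen that definition, and we assume only that $c_*$ stays away from zero.

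**Corollary 1.** *Suppose that (A1)–(A3) hold and $|c_*|\ge c$. As in Theorem 2 of YM, let $\alpha>2$, $\lambda_k-\lambda_{k+1}\ge ck^{-\alpha-1}$ and $K^{2\alpha+3}=o(n^{1/2})$. Then the conditional law of $n^{1/4}(\widehat\rho-\rho_0)$ given $A$ and the law $\mathcal N(0,\Sigma)$ have the same weak limit in probability, namely the point mass at zero.*

This is the weak convergence in Theorem 2 and Corollary 1 of YM. It cannot be strengthened by dividing by $\Sigma^{1/2}$, as Remark 2 in Section S4 shows. Theorem 2(ii) gives the correct standardization.

## 4. Conclusion and Discussion

The slope rate needs control of the empirical principal subspace in a single direction, that of $\beta$. The network coefficient needs only consistency of the slope estimator, because the residuals are orthogonal to the fitted values. Under (A1)–(A3), this answers the question of YM about the parametric rate.

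We have treated fully observed curves and deterministic $K$. The model selection results of YM, their Theorems 3 and 4, are not considered. Networks with growing degrees are covered by Theorem 1 but not by Theorem 2.

## Supplementary Materials

### S1. Auxiliary lemmas

By Minkowski's inequality, (A1) and (A2) give $E\|Z\|^4\le C(\sum_k\lambda_k)^2<\infty$. Hence $f_i$ and $y_i$ have bounded fourth moments.

**Lemma 1.** *Let $(u_i,v_i)$, $i\le n$, be independent pairs of centered random elements of separable Hilbert spaces. Suppose that $E\|u_i\|^4\le a^4$, $E\|v_i\|^4\le b^4$ and $E(u_i\otimes v_i)=\Gamma$ for all $i$. For every deterministic matrix $F$,*

$$
E\Big\|\sum_{i,j}F_{ij}\,u_i\otimes v_j-(\operatorname{tr}F)\Gamma\Big\|_{\mathrm F}^2\le2a^2b^2\|F\|_{\mathrm F}^2 .
$$

*Proof.* Each term $u_i\otimes v_j-E(u_i\otimes v_j)$ has second moment at most $a^2b^2$. Terms with different index sets $\{i,j\}$ are orthogonal, by independence and centering. At most two terms share an index set. ∎

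The next lemma identifies $\rho_0$, even when $\beta=0$. It is used only for Theorem 2.

**Lemma 2.** *Under (A3), $\|B(\rho)-B_0\|_{\mathrm F}^2\ge cn\delta^2$ for all $\rho\in\Theta$.*

*Proof.* Let $\delta\ne0$ and $\gamma_i=\sum_jw_{ji}^2$. Then $D_{ii}=(1+\rho^2\gamma_i)^{-1}$, $\gamma_i\le C$ and $\sum_i\gamma_i\le n$.

Suppose first that $\rho+\rho_0\ge0$, so that $(\rho^m-\rho_0^m)/\delta\ge0$ for every $m$. The matrix $B^{-1}=S^{-1}S^{-\top}D^{-1}$ is a power series in $\rho$ with entrywise nonnegative coefficients, and its linear coefficient is $W+W^\top$. Hence $\{B(\rho)^{-1}-B_0^{-1}\}/\delta\ge W$ entrywise. Since $\|B^{-1}\|\le C$ on $\Theta$,

$$
cn\delta^2\le\delta^2\|W\|_{\mathrm F}^2\le\|B(\rho)^{-1}-B_0^{-1}\|_{\mathrm F}^2\le C\|B(\rho)-B_0\|_{\mathrm F}^2 .
$$

Suppose next that $\rho+\rho_0<0$. For $i\ne j$, direct subtraction gives

$$
\frac{\{B_0-B(\rho)\}_{ij}}{\delta}
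=\frac{(1-\rho\rho_0\gamma_i)(w_{ij}+w_{ji})-(\rho+\rho_0)(W^\top W)_{ij}}{(1+\rho^2\gamma_i)(1+\rho_0^2\gamma_i)} .
$$

Its absolute value is at least $c(1-|\rho_0|\gamma_i)_+w_{ij}$. By (A3) and Jensen's inequality, the sum of squares is at least $c\sum_i(1-|\rho_0|\gamma_i)_+^2\ge cn(1-|\rho_0|)^2$. ∎

### S2. Proof of Theorem 1

The absolute row sums of $H=\sum_{m\ge0}\rho_0^mW^{m+1}$ are at most $(1-|\rho_0|)^{-1}$. Therefore $|h|\le C$ and $\|H^\circ\|_{\mathrm F}^2\le Cn$. By (2.1),

$$
\widehat\beta_\rho-(1-\delta h)\beta=(1-\delta h)\{\mathcal R\varepsilon-(I-\widehat P)\beta\}-\delta\,\mathcal RH^\circ y. \tag{S.1}
$$

Let $\Delta=\widehat G-G$. Lemma 1 gives $\|\Delta\|=O_p(n^{-1/2})=o_p(\lambda_K)$, so we may work on the event $\|\Delta\|\le\lambda_K/2$. On it, Weyl's inequality $|\widehat\lambda_k-\lambda_k|\le\|\Delta\|$ gives $\widehat\lambda_K\ge\lambda_K/2$ and $\widehat\lambda_{K+1}\le3\lambda_K/2$.

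*Bias.* Apply $I-\widehat P$ to $\lambda_k\phi_k=\widehat G\phi_k-\Delta\phi_k$. This projection commutes with $\widehat G$, which has norm $\widehat\lambda_{K+1}$ on its range. Thus

$$
(\lambda_k-\widehat\lambda_{K+1})\,\|(I-\widehat P)\phi_k\|\le\|\Delta\|. \tag{S.2}
$$

Let $m$ be the number of indices $k$ with $\lambda_k\ge3\lambda_K$. Then $cK\le m+1\le K$ by (A2). For $k\le m$, (S.2) gives $\|(I-\widehat P)\phi_k\|\le2\|\Delta\|/\lambda_k$. Since $|b_k|/\lambda_k\le Ck^{(\alpha-1)/2}$,

$$
\|(I-\widehat P)\beta\|\le2\|\Delta\|\sum_{k\le m}\frac{|b_k|}{\lambda_k}+\Big(\sum_{k>m}b_k^2\Big)^{1/2}\le C\|\Delta\|K^{(\alpha+1)/2}+CK^{1/2-\tau}.
$$

*Noise.* Let $x$ be $\varepsilon$ or $H^\circ y$, and put $u=n^{-1}\mathcal Z^*x$. Apply Lemma 1 to $(\xi_{ik},\varepsilon_i)$ with $F=I$, or to $(\xi_{ik},y_i)$ with $F=H^\circ$. The mean vanishes in both cases, so $E\langle u,\phi_k\rangle^2\le C\lambda_k/n$. The operator

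$$
\widehat G_K^{-1}(G+\lambda_KI)=\widehat P+\widehat G_K^{-1}(\lambda_KI-\Delta)
$$

has norm at most $4$. Hence $\|\mathcal Rx\|\le4\|(G+\lambda_KI)^{-1}u\|$, and

$$
E\|(G+\lambda_KI)^{-1}u\|^2\le\frac Cn\sum_k\frac{\lambda_k}{(\lambda_k+\lambda_K)^2}\le\frac Cn\Big(\frac K{\lambda_K}+\sum_{k>K}\frac{\lambda_k}{\lambda_K^2}\Big)\le\frac{CK^{\alpha+1}}n. \tag{S.3}
$$

Inserting both bounds in (S.1) proves the theorem. ∎

### S3. Proof of Theorem 2

By (A3), the matrices $H$, $N(\rho)$ and the first three derivatives of $N$ are bounded in operator norm, uniformly on $\Theta$.

*Step 1: replacing estimates by their limits.* Put

$$
\widehat f=\Pi y,\qquad \widehat\varepsilon=y-\widehat f,\qquad \widehat g=\Pi H^\circ y,\qquad X_i=(Z_i,\varepsilon_i)\in L^2[0,1]\oplus\mathbb R .
$$

Each of these three vectors has the form $(\langle X_i,\widehat v\rangle)_{i\le n}$, with $\widehat v$ equal to $(\widehat\beta_{\rho_0},0)$, $(\beta-\widehat\beta_{\rho_0},1)$ and $(\mathcal RH^\circ y,0)$, respectively. By Theorem 1 and (S.3), these are within $o_p(1)$ of $(\beta,0)$, $(0,1)$ and $(0,0)$. The corresponding vectors are $f$, $\varepsilon$ and $g=0$.

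For deterministic $F$ with $\|F\|\le C$, Lemma 1 gives $\|\sum_{i,j}F_{ij}X_i\otimes X_j\|=O_p(n^{1/2}+|\operatorname{tr}F|)$. Hence, for $a,b\in\{f,\varepsilon,g\}$,

$$
\widehat a^\top F\widehat b=a^\top Fb+o_p(n^{1/2}+|\operatorname{tr}F|),\qquad
a^\top Fb=(\operatorname{tr}F)E(a_1b_1)+O_p(n^{1/2}). \tag{S.4}
$$

*Step 2: consistency.* By (2.1), $Q=n^{-1}r^\top Nr$, where

$$
r(\rho)=(I-\Pi)S(\rho)Y=(I-\delta H)\widehat\varepsilon-\delta H^\circ\widehat f+\delta\widehat g. \tag{S.5}
$$

Thus $Q$ and its first two derivatives are finite sums of forms covered by (S.4). Note that $E(\varepsilon_1f_1)=0$ and $L(I-\delta H)=BS_0^{-1}$. It follows that, at each $\rho$, we have $Q=q+o_p(1)$ and $\ddot Q=\ddot q+o_p(1)$, where

$$
q(\rho)=n^{-1}\big\{\sigma^2\|B(\rho)S_0^{-1}\|_{\mathrm F}^2+\nu^2\delta^2\|L(\rho)H^\circ\|_{\mathrm F}^2\big\}.
$$

Every $B(\rho)$ has unit diagonal, so $\operatorname{tr}\{(B-B_0)M_0^{-1}B_0^\top\}=\operatorname{tr}\{(B-B_0)D_0\}=0$. Pythagoras' theorem and Lemma 2 give

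$$
q(\rho)-q(\rho_0)=n^{-1}\big\{\sigma^2\|(B-B_0)S_0^{-1}\|_{\mathrm F}^2+\nu^2\delta^2\|LH^\circ\|_{\mathrm F}^2\big\}\ge c\delta^2. \tag{S.6}
$$

In particular, $\dot q(\rho_0)=0$ and $\ddot q(\rho_0)=2\kappa_n\ge c$.

The vector $r$ is affine in $\rho$, and $\|r\|+\|\dot r\|\le C\|y\|=O_p(n^{1/2})$. So the first three derivatives of $Q$ are $O_p(1)$ uniformly on $\Theta$, and those of $q$ are bounded. Therefore $\sup_\Theta|Q-q|=o_p(1)$, and (S.6) gives $\widehat\rho\to\rho_0$ in probability. With probability tending to one, $\widehat\rho$ is interior and

$$
0=\dot Q(\rho_0)+\{2\kappa_n+o_p(1)\}(\widehat\rho-\rho_0). \tag{S.7}
$$

*Step 3: the score.* Differentiating with (S.5),

$$
-\tfrac n2\dot Q(\rho_0)=\widehat\varepsilon^\top T\widehat\varepsilon+\widehat\varepsilon^\top N_0H^\circ\widehat f-\widehat\varepsilon^\top N_0\widehat g .
$$

Here $\operatorname{tr}T=0$, because $0=\dot q(\rho_0)=-2\sigma^2n^{-1}\operatorname{tr}T$. The residual $\widehat\varepsilon$ is orthogonal to the range of $\Pi$, which contains $\widehat f$ and $\widehat g$. We may therefore replace $N_0H^\circ$ by $V$ and $N_0$ by $N_0^\circ$ without changing the value. All three matrices now have trace zero, and (S.4) gives

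$$
-\tfrac n2\dot Q(\rho_0)=U_n+o_p(n^{1/2}).
$$

By Lemma 1, $EU_n=0$ and $EU_n^2\le Cn$. Together with (S.7), this proves (i).

*Step 4: normality.* We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It states that the row sums of a square-integrable martingale difference array converge to $\mathcal N(0,1)$ if Lindeberg's condition holds and the sum of the conditional variances tends to one in probability.

Let $x_i=(\varepsilon_i,f_i)^\top$. Write $U_n=\sum_{i,j}x_i^\top J_{ij}x_j$, where $J$ is symmetric, has $2\times2$ blocks and satisfies $\|J\|\le C$. Then $U_n$ is the sum of the martingale differences

$$
d_i=a_i+2x_i^\top z_i,\qquad a_i=x_i^\top J_{ii}x_i-E(x_i^\top J_{ii}x_i),\qquad z_i=\sum_{j<i}J_{ij}x_j .
$$

Since $\sum_j\|J_{ij}\|_{\mathrm F}^2\le C$, we have $E\|z_i\|^4\le C$, and independence gives $E(x_i^\top z_i)^4\le C$. The $a_i^2$ are uniformly integrable, hence so are the $d_i^2$. As $\operatorname{var}(U_n)\ge cn$, Lindeberg's condition holds after normalization.

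The conditional variances sum to

$$
\sum_iEa_i^2+4\sum_iE(a_ix_i)^\top z_i+4\sum_iz_i^\top\operatorname{diag}(\sigma^2,\nu^2)z_i, \tag{S.8}
$$

which has mean $\operatorname{var}(U_n)$. The strictly lower block-triangular part of $J$ has norm at most $\lceil\log_2n\rceil\|J\|$. To see this, split the indices in half, remove the lower left block, and repeat within the two diagonal blocks (cf. Kwapień and Pełczyński, 1970).

The second sum in (S.8) is therefore linear in $(x_i)$, with a coefficient vector of norm $O(n^{1/2}\log n)$. The third is a quadratic form whose matrix has norm $O(\log^2n)$. By Lemma 1, (S.8) has variance $O(n\log^4n)=o(n^2)$. Hence $U_n/\operatorname{var}(U_n)^{1/2}\to\mathcal N(0,1)$ in distribution, and (i) gives the stated limit.

*Step 5: nondegeneracy.* If $E(\varepsilon_i^3Z_i)=0$, the two terms of $U_n$ are uncorrelated. If also $\operatorname{var}(\varepsilon_i^2)\ge c$, then $\operatorname{var}(U_n)\ge\operatorname{var}(\varepsilon^\top T\varepsilon)\ge c\|T\|_{\mathrm F}^2$.

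Differentiate $BM^{-1}=D$ at $\rho_0$, and take the Frobenius inner product with $\dot B_0$, which has zero diagonal. The derivative of $M^{-1}$ there is $S_0^{-1}(H+H^\top)S_0^{-\top}$, and $-T$ is the symmetric part of $S_0^{-\top}B_0^\top\dot B_0S_0^{-1}$. This gives

$$
\|\dot B_0S_0^{-1}\|_{\mathrm F}^2=2\operatorname{tr}(TH)\le Cn^{1/2}\|T\|_{\mathrm F}.
$$

The left side is at least $cn$ by Lemma 2. Thus $\operatorname{var}(U_n)\ge cn$, and $s_n\ge c$ because $\kappa_n\le C$. ∎

### S4. Proof of Corollary 1

We first show that $\widehat\rho-\rho_0=O_p(n^{-1/2})$. Passing to subsequences, either $K\to\infty$ or $K$ is constant. The first case is Theorem 2(i).

In the second case, $\lambda_K>\lambda_{K+1}$ and (S.2) give $\|(I-\widehat P)\phi_k\|=o_p(1)$ for $k\le K$. Since the ranks agree, $\widehat P$ converges in norm to the projection onto $\phi_1,\dots,\phi_K$. By (S.3), $\widehat\beta_{\rho_0}=\sum_{k\le K}b_k\phi_k+o_p(1)$. Steps 1–3 then apply with $f_i$ redefined as $\sum_{k\le K}b_k\xi_{ik}$ and $\varepsilon_i$ as $y_i-f_i$, since these variables are still centered and uncorrelated.

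Hence $n^{1/4}(\widehat\rho-\rho_0)=o_p(1)$. By Markov's inequality, its conditional law given $A$ tends in probability to the point mass at zero.

It remains to show that $\Sigma\to0$. Let $\mathbf b=(b_1,\dots,b_K)^\top$. Using $E(y_iZ_i)=G\beta$, the definitions of YM read

$$
\Sigma=c_*^{-2}n^{-1/2}E\Big(\sum_{k\le K}\mathscr B_k\varphi_{ik}\Big)^2,\qquad
\mathscr B=n^{-1}A^\top N_0(H-\theta I)A\mathbf b,
$$

$$
\varphi_{ik}=\frac{y_i\xi_{ik}-\lambda_kb_k}{\lambda_k}+b_k\sum_{\ell\ne k}\frac{\xi_{ik}\xi_{i\ell}}{\lambda_k-\lambda_\ell}-\frac{b_k(\xi_{ik}^2-\lambda_k)}{\lambda_k}.
$$

Here $\theta$ is the diagonal entry of $H$ at the node used in their (2.13), or $h$ if that formula is averaged over nodes. In either case $\|\mathscr B\|\le C\|A^\top A\|/n=O_p(1)$.

We have $E(\xi_{ik}^2\xi_{i\ell}^2)\le C\lambda_k\lambda_\ell$ and $|\lambda_k-\lambda_\ell|\ge ck^{-\alpha-1}$ for $\ell\ne k$. Also $\sum_\ell\lambda_\ell^{1/2}<\infty$, because $\alpha>2$. Minkowski's inequality then gives $E\varphi_{ik}^2\le Ck^{\alpha+2}$. With $\mathscr B$ held fixed, the Cauchy–Schwarz inequality yields

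$$
\Sigma\le Cn^{-1/2}\|\mathscr B\|^2K^{\alpha+3}=o_p(1). \tag{S.9}
$$

The same conclusion holds, by Markov's inequality, if the expectation in $\Sigma$ is conditional on $A$. It also holds if the expectation is taken over $\mathscr B$ as well, under the upper bound on $A^\top A/n$ in (C8). ∎

**Remark 2.** Take $\rho_0=0$ under the conditions of Corollary 1 and Theorem 2(ii), with $\mathscr B$ held fixed in $\Sigma$. Then $\mathscr B=n^{-1}A^\top WA\mathbf b$. Since $\operatorname{tr}W=0$, Lemma 1 gives $\|\mathscr B\|=O_p(n^{-1/2})$, and (S.9) gives $n^{1/2}\Sigma=o_p(1)$. But $n^{1/2}(\widehat\rho-\rho_0)$ is asymptotically normal with variance $s_n^2\ge c$. So $n^{1/4}(\widehat\rho-\rho_0)/\Sigma^{1/2}$ is not asymptotically standard normal.
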